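# Adaptive Half-Space Methods: A Lower Bound for Small Switching Parameters and Acceleration for Large Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for group sparse regularization often alternate proximal steps, which can activate groups, with reduced-space steps, which cannot. The method `AdaHSPG+` chooses between them by comparing two residuals through a switching parameter $\mu$. We ask how many proximal steps could be saved by replacing its half-space step with an arbitrarily powerful one. We consider convex $L$-smooth losses, exact gradients, a start at the origin, and one proximal gradient update of size $\eta=\theta/L$, $\theta\le1$, per switch.

Suppose that $\mu\le c\theta^2/\log(T+1)$, with $c$ an absolute constant, and that the method's distance threshold is at most $\eta/16$. We construct an $\ell_1$ problem with a two-sparse minimizer $x^*$ on which every reduced-space procedure that does not increase the objective leaves an error of $\Omega(\theta^2L\|x^*\|^2/T)$ after $T$ proximal steps. This holds even if the procedure knows the whole problem. For fixed $\mu>1$ and sufficiently small $\theta$, an explicit procedure based on exact reduced solves attains $O(L\|x^*\|^2/T^2)$. Both orders in $T$ are optimal. Intermediate values of $\mu$, including $\mu=1$, remain open.

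## 1 Introduction

Group sparse regularization is widely used to select features and to compress neural networks. Once most groups are zero, optimizing over the remaining ones is comparatively cheap. Many solvers exploit this by working in a reduced space and taking a full proximal step only when a test calls for one.

It is natural to expect that a better reduced-space solver, together with a test that favors it, will save proximal steps. We show that such a test can itself rule out any worst-case saving beyond a constant factor.

### 1.1 Problem Formulation

We consider
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+r(x),\qquad r(x):=\sum_{g\in\mathcal G}\lambda_g\|[x]_g\|,\tag{1}$$
where $f$ is convex and smooth, $\mathcal G$ partitions the coordinates, and $\lambda_g>0$. A lower bound for exact gradients also applies to finite sums, since all components may equal $f$.

### 1.2 Literature review

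Tests that compare the residuals of free and fixed variables go back to bound-constrained quadratic programming (Friedlander & Martínez, 1994; Dostál, 1997). They were adapted to $\ell_1$ regularization by Chen et al. (2017) and to group regularization by Curtis et al. (2022).

Dai et al. (2023) combine such a test with a half-space projection in `AdaHSPG+`. They state an asymptotic stationarity result and conjecture that adding variance reduction to the half-space step might yield complexity bounds. We study how far improvements to that step can go, and we use none of their convergence results.

Proximal gradient has error $O(1/T)$ and its accelerated version has error $O(1/T^2)$ (Beck, 2017). The chain quadratic of Nesterov (2004) gives a lower bound of order $1/T^2$ that survives arbitrary reduced-space work. To our knowledge, this is the best published lower bound in our setting. Garber (2026) rules out acceleration for weak proximal oracles. His argument hides the feasible set from the method, whereas ours hides nothing.

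Our proofs borrow three known devices: a smoothed maximum of affine functions as a hard instance (Guzmán & Nemirovski, 2015), the covering of a prefix by logarithmically many subtrees, as in continual counting (Dwork et al., 2010), and the perceptron potential argument (Novikoff, 1962).

### 1.3 Our contributions

Both contributions concern convex losses, exact gradients, a start at zero, and one proximal gradient update per switch.

- **A lower bound for every reduced-space solver.** For fixed $\eta L\le 1$, a small distance threshold, and $\mu$ at most a small multiple of $1/\log T$, we raise the lower bound from order $1/T^2$ to the tight order $1/T$ (Theorem 3.4). The solver may use momentum, unlimited memory, inexact solves, any pruning rule, and knowledge of the solution. It must only avoid activating groups and increasing the objective.

- **Acceleration under the same switching rule.** For $\mu>1$ and small $\eta L$, we give a reduced-space step that achieves order $1/T^2$ for arbitrary groups (Theorem 3.8). It uses exact reduced solves and no knowledge of the solution. Hence the restriction on $\mu$ in the lower bound cannot be removed.

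### 1.4 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $x^+$ and $x^-$ for the positive and negative parts of $x$, and $\mathrm{Supp}(x)$ for the set of nonzero groups. The restriction of a vector $z$ to an index set $K$ is $z_K$. For a step size $\eta>0$, let
$$s(x):=\mathbf{Prox}_{\eta r}(x-\eta\nabla f(x))-x.$$
Throughout, $\theta:=\eta L$, $\psi^*:=\min\psi$, $x^*$ is a minimizer, and $R:=\|x^*\|$.

## 2 Switching Algorithms

### 2.1 Main algorithm

For a distance threshold $\kappa>0$, `AdaHSPG+` assigns to its half-space step the groups in
$$\mathcal I^{\tt HS}(x):=\{g:\ [x]_g\ne0,\ \ [x+s(x)]_g\ne0,\ \ \|[x]_g\|\ge\kappa\|\nabla_g\psi(x)\|\}.$$
Let $\chi^{\tt HS}(x)$ and $\chi^{\tt NHS}(x)$ be the norms of $s(x)$ on this set and on its complement. A proximal step is taken when $\chi^{\tt HS}<\mu\chi^{\tt NHS}$. Algorithm 1 keeps this rule and leaves the work between proximal steps unspecified.

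---
**Algorithm 1** Switching method with an arbitrary reduced-space phase.

Set $x_0=0$ and $E_0=\emptyset$. For $k=0,1,\dots$:

1. **Proximal step.** Set $y_k=x_k+s(x_k)$ and $E_{k+1}=\mathrm{Supp}(y_k)$.
2. **Reduced-space phase.** Either stop at a point supported on $E_{k+1}$, or choose any $x_{k+1}$ with
$$\mathrm{Supp}(x_{k+1})\subseteq E_{k+1},\quad \psi(x_{k+1})\le\psi(y_k),\quad \chi^{\tt HS}(x_{k+1})<\mu\chi^{\tt NHS}(x_{k+1}).\tag{2}$$
---

The smallest error available after $k$ proximal steps is
$$\Delta_k:=\inf\{\psi(x):\mathrm{Supp}(x)\subseteq E_k\}-\psi^*.$$

### 2.2 A retention step

For $\mu>1$, set $\sigma:=\min\{\mu-1,1\}/4$. Our step first solves the reduced problem. It then moves selected groups just far enough from the origin to survive the next proximal step.

Let $\bar x$ minimize $\psi$ among points supported on $E$, and let $G=\nabla f(\bar x)$. Define the *violation* and the *slack* of each group by
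$$v_g:=(\|[G]_g\|-\lambda_g)^+,\qquad d_g:=(\lambda_g-\|[G]_g\|)^+.$$
Choose unit vectors $n_g$ with $[G]_g=-\|[G]_g\|n_g$, padded with zeros outside $g$. Optimality gives $v_E=0$. On $\mathrm{Supp}(\bar x)$ it also gives $d_g=0$ and $[\bar x]_g=\|[\bar x]_g\|n_g$.

Suppose $\mathrm{Supp}(\bar x)\subseteq K\subseteq E$ and $B>\|d_K\|$. Choose $\zeta>0$ with $\|(d+\zeta\mathbf 1)_K\|\le B$. We define $\mathrm{Lift}(K,B)$ to be the point
$$x=\bar x+\sum_{g\in K}l_gn_g,\qquad l_g=\eta(d_g+\zeta+\varepsilon_g),\qquad \varepsilon_g:=\|\nabla_gf(x)-[G]_g\|.\tag{3}$$
The equation for $l$ is a contraction with constant $\theta$, so it has a unique solution when $\theta<1$.

---
**Algorithm 2** Retention step.

**Input:** a set $E$ and weights $z\in\mathbb R^{\mathcal G}$, $z\ge0$.

1. Compute $\bar x,v,d$. If $v=0$, stop: $\bar x$ solves (1).
2. Let $\tau$ be the least number $\tau\ge1/\|v\|$ with $\langle(z+\tau(v-d))^+,v-d\rangle\ge0$. Set $z\leftarrow(z+\tau(v-d))^+$ and $P=\langle z,v\rangle$.
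3. Set $B=(1+2\sigma)\|v\|$. Order $E$ by nonincreasing $z_g/d_g$, placing groups with $d_g=0$ first. Let $K$ be the longest prefix with $\|d_K\|<B$, and set $x=\mathrm{Lift}(K,B)$.
4. Let $Z=\{g:v_g>0,\ [x+s(x)]_g=0\}$. If $\langle z_Z,v_Z\rangle\le\sigma P$, return $(x,z)$.
5. Set $A=4/\sigma$. For $t>0$ define $H_t=\{g\in Z:v_g>tz_g\}$, $K_t=\{g\in E:d_g\le Atz_g\}$, and
$$\Phi(t)=\|z_{H_t}\|^2-\|z_{E\setminus K_t}\|^2-\|d_{K_t}\|^2/(At)^2.$$
Choose $t$ with $\Phi(t)>\sigma^2P^2/(16\|v_Z\|^2)$. Set $B^2=\|d_{K_t}\|^2+(At)^2\Phi(t)/2$ and return $(\mathrm{Lift}(K_t,B),z)$.
---

The number $\tau$ exists because the inner product in line 2 is continuous in $\tau$ and tends to infinity. Starting with $z_0=0$, we apply Algorithm 2 to $(E_k,z_k)$ to obtain $(x_k,z_{k+1})$. For $k=0$ this returns $x_0=0$.

## 3 Complexity Analysis

We make the following assumptions. The proofs of the results in this section are in Appendix A.

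**Assumption 3.1.** The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 3.2.** For every $E\subseteq\mathcal G$, the function $\psi$ attains its minimum among points supported on $E$.

We first describe the hard instance for $T\ge1$, normalized so that $L=1$ and $\eta\le1$. For a sufficiently small absolute constant $c_0$, put
$$b=c_0\eta,\qquad D=\lceil\log_2(T+3)\rceil,\qquad Q=2^D-1,\qquad \beta=b/\sqrt D.$$
Label the nodes of a complete binary tree with $D$ levels by $1,\dots,Q$ in post-order. Each subtree is then an interval of labels ending at its root. Node $a$ owns coordinates $2a-1$ and $2a$. Its weight is $\beta_a=\beta$ for $a<Q$, and $\beta_Q=b$.

Let $\nu(j)=\lceil j/2\rceil$. For $j\le T+1$ we have $\nu(j)<Q$, and we let $\mathcal A_j$ be the set of proper ancestors of $\nu(j)$. For $a\in\mathcal A_j$, let $p$ be the coordinate of $a$ with the parity of $j$, and let $q$ be its other coordinate. Define
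$$m_{j,a}(x)=\min\{3x_p-x_q,\ \ 3x_q-x_p+24\beta_a\},$$
$$\rho_j(x)=\beta x_{j+1}\mathbb I(j\text{ odd})-\sum_{a\in\mathcal A_j}\beta_am_{j,a}(x),\qquad \ell_j(x)=-2j-x_j+\rho_j(x).$$
Let $\phi$ be the maximum of the convex functions $\ell_1,\dots,\ell_{T+1}$ and the constant $\ell_\infty=-4(T+1)$. With $\lambda=2(T+1)/\beta$, set
$$h(x)=\min_{x'}\{\phi(x')+\tfrac12\|x'-x\|^2\},\qquad f(x)=h(x)-\lambda\sum_ix_i,\qquad r(x)=\lambda\|x\|_1.\tag{4}$$

The two coordinates of the root suffice to solve this problem if both are available. However, each successive piece $\ell_j$ activates one of them and pushes the other to zero. A solver could try to cancel this alternation by stopping where the gradient blends many earlier pieces. The tree makes every such blend visible in $\chi^{\tt HS}$.

To state the resulting invariant, let $W_0=F_0=\emptyset$ and, for $1\le k\le T+1$,
$$F_k=\{i:\ i\equiv k\ (\mathrm{mod}\ 2),\ \nu(i)\in\mathcal A_k\},\qquad W_k=\{1,\dots,k\}\cup F_k.$$

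**Lemma 3.3.** *Consider (4) with $\kappa\le\eta/16$ and $\mu\le b^2/(7D)$. Let $0\le k<T$, $\mathrm{Supp}(x)\subseteq W_k$, and $\chi^{\tt HS}(x)\le\mu\chi^{\tt NHS}(x)$. If $k\ge1$, assume also that $\psi(x)\le-2k-\frac12-\frac\eta4$. Then $y=x+s(x)$ satisfies*
$$\mathrm{Supp}(y)\subseteq W_{k+1},\qquad \psi(y)\le-2(k+1)-\tfrac12-\tfrac\eta4.$$

Lemma 3.3 makes no reference to how $x$ was computed. It leads to our main result.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $L>0$, $T\ge1$, $\theta\in(0,1]$, $\kappa\le\eta/16$, and*
$$\mu\le\frac{c\,\theta^2}{\log(T+1)}.$$
*There is an $\ell_1$-regularized problem in dimension at most $4T+12$ that satisfies Assumptions 3.1–3.2, has a two-sparse minimizer $x^*$, and for which the following holds. In every run of Algorithm 1, every point $x$ supported on some $E_k$ with $k\le T$ satisfies*
$$\psi(x)-\psi^*\ge c\,\theta^2\,\frac{LR^2}{T}.$$
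*If also $\psi(x)\le\psi(0)$, then $\|s(x)\|/\eta\ge c\,\theta^2LR/T$.*

*Remark* 3.5 (Application to `AdaHSPG+`). Run `AdaHSPG+` from zero on this instance with all $f_i=f$ and one inner Prox-SVRG update. Let its half-space parameter be $\epsilon\in(0,1)$ and its half-space step sizes satisfy $\alpha\le2(1-\epsilon)/L$, as in Dai et al. (2023, Theorem 3.7). For singleton groups a half-space update stays in a closed orthant, where $r$ is linear. In the descent lemma, a coordinate moved by a gradient step contributes $-\alpha(1-L\alpha/2)(\nabla_i\psi)^2\le0$. A coordinate projected to zero contributes at most $-((1-\epsilon)/\alpha-L/2)x_i^2\le0$. Hence (2) holds and Theorem 3.4 applies. Variance reduction cannot help here, since there is no variance.

*Remark* 3.6 (Fixed $\mu$). Fix $\theta\le1$ and $\kappa\le\eta/16$. Suppose that some reduced-space procedure guarantees $\Delta_T\le C(\mu)LR^2/T^p$ for all problems and all $T$, where $p>1$. Taking the largest $T$ allowed in Theorem 3.4 shows that $C(\mu)$ must grow exponentially in $1/\mu$ as $\mu\to0$.

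We now turn to large switching parameters. The next lemma shows that a retention step gains more weight than it loses.

**Lemma 3.7.** *Let Assumptions 3.1–3.2 hold, $\mu>1$, $\theta\le\sigma/20$, and $\gamma:=\sigma^2/32$. If $v\ne0$, then Algorithm 2 is well defined. Its output $(x,z)$ and the sets $K=\mathrm{Supp}(x)$ and $E'=\mathrm{Supp}(x+s(x))$ satisfy:*

*(a) $\mathrm{Supp}(\bar x)\subseteq K\subseteq E\cap E'$ and $\|v_{E'}\|^2\ge\|v\|^2/2$;*

*(b) $\|s(x)_K\|<\min\{\mu,2\}\,\|s(x)_{\mathcal G\setminus K}\|$;*

*(c) $\psi(x)\le\psi(\bar x)+3\eta\|v\|^2$;*

*(d) $\|z_{E'}\|^2\ge\|z_E\|^2+\gamma P^2/\|v\|^2$.*

**Theorem 3.8.** *Let Assumptions 3.1–3.2 hold, $\mu>1$, $\kappa>0$, and $\theta\le\min\{\mu-1,1\}/80$. Then the retention step satisfies (2). For every $T\ge1$, either it finds a minimizer within $T$ proximal steps, or the reduced minimizer on $E_T$ has error*
$$\Delta_T\le\frac{2^{14}}{\sigma^4}\cdot\frac{LR^2}{T^2}.$$

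Standard arguments show that neither theorem can be improved in its order in $T$.

**Proposition 3.9.** *Let $\mu,\kappa,\eta>0$. Under Assumptions 3.1–3.2, exact minimization on $E_{k+1}$ satisfies (2) until a minimizer is found, and gives $\Delta_T\le2LR^2/T$. For each $T$ there is also a problem on which every run has $\Delta_T\ge3LR^2/(32(T+1)^2)$.*

## 4 Conclusion

For convex problems with exact gradients and one proximal update per switch, the switching parameter can change the best attainable rate. Take $\eta=1/(80L)$ and $\kappa\le\eta/16$. The optimal worst-case error over all reduced-space procedures is then $\Theta(LR^2/T)$ when $\mu$ is at most a small multiple of $1/\log(T+1)$, and $\Theta(LR^2/T^2)$ when $\mu\ge2$. These bounds count proximal steps and do not charge for reduced-space work. We have not settled the values of $\mu$ between order $1/\log T$ and $1$, which include the default $\mu=1$ of `AdaHSPG+`, or the case of several proximal updates per switch.

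## References

- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- T. Chen, F. E. Curtis, and D. P. Robinson. A reduced-space algorithm for minimizing $\ell_1$-regularized convex functions. *SIAM J. Optim.*, 2017.
- F. E. Curtis, Y. Dai, and D. P. Robinson. A subspace acceleration method for minimization involving a group sparsity-inducing regularizer. *SIAM J. Optim.*, 2022.
- Y. Dai, T. Chen, G. Wang, and D. P. Robinson. An adaptive half-space projection method for stochastic optimization problems with group sparse regularization. *TMLR*, 2023.
- Z. Dostál. Box constrained quadratic programming with proportioning and projections. *SIAM J. Optim.*, 1997.
- C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- A. Friedlander and J. M. Martínez. On the maximization of a concave quadratic function with box constraints. *SIAM J. Optim.*, 1994.
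- D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

## A Proofs

### A.1 Proof of Lemma 3.3

Here $O(b)$ denotes a scalar or vector whose size is at most an absolute constant times $b$. We choose $c_0$ so small that each such term below is at most $\eta/8$. The coordinate vectors are $e_j$.

The post-order labeling gives, for $j\le k\le T+1$,
$$a\in\mathcal A_j\ \text{ and }\ a\ge\nu(k)\quad\Longrightarrow\quad a\in\mathcal A_k\cup\{\nu(k)\}.\tag{5}$$
Since $\sum_{a\in\mathcal A_j}\beta_a^2\le2b^2$, each $\rho_j$ is $5b$-Lipschitz.

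The Moreau envelope $h$ is convex and $1$-smooth (Beck, 2017, Chapter 6). Moreover,
$$\psi(x)=h(x)+2\lambda\|x^-\|_1,\qquad \ell_\infty\le h\le\phi,\qquad h(x)\ge\ell_j(x)-\tfrac12(1+5b)^2.\tag{6}$$
Write $u=-\nabla h(x)$ and $\tilde x=x+u$. Then
$$h(x)=\phi(\tilde x)+\tfrac12\|u\|^2,\qquad u=\sum_jw_ju^j,\qquad -u^j\in\partial\ell_j(\tilde x),$$
where $w$ is a probability vector supported on the pieces active at $\tilde x$.

We have $u^\infty=0$. For finite $j$, the vector $u^j$ is $e_j-\beta e_{j+1}\mathbb I(j\text{ odd})$ plus, on each node $a\in\mathcal A_j$, a convex combination of $\beta_a(3,-1)$ and $\beta_a(-1,3)$. Thus $\|u^j-e_j\|\le5b$, $\|u\|\le1+5b\le2$, and $u_i\ge-5b$ for all $i$.

**Lemma A.1.** *Let $0\le k\le T$, $\mathrm{Supp}(x)\subseteq W_k$, and $\psi(x)\le0$. Then:*

*(i) $\|x^-\|_1\le\beta$ and $x+s(x)=(x+\eta u)^+$.*

*(ii) $\ell_{k+1}(x)=-2(k+1)+S$, where $S:=\sum_{i\in F_k}\beta_{\nu(i)}x_i\ge-b^2$.*

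*(iii) $w_j=0$ for $j>k+1$, including $j=\infty$.*

*(iv) The vector $u^{k+1}$ vanishes on $\{1,\dots,k\}$, equals $-\beta_{\nu(i)}$ at each $i\in F_k$, and is nonpositive outside $W_{k+1}$.*

*Proof.* (i) The first claim follows from (6) and the choice of $\lambda$. The second follows from the soft-thresholding formula, because $x_i+\eta u_i\ge-\beta-5b\eta\ge-2\eta\lambda$.

(ii) Every coordinate beyond $k$ with the parity of $k+1$ is zero. For $a\in\mathcal A_{k+1}$ we therefore have $x_p=0$ and $x_q\ge-\beta$, so $m_{k+1,a}(x)=-x_q$. By (5), each $i\in F_k$ either belongs to a node of $\mathcal A_{k+1}$, or equals $k+2$ with $k$ even. In both cases it contributes $\beta_{\nu(i)}x_i$ to $\rho_{k+1}(x)$. No other nonzero coordinate contributes. The bound $S\ge-b^2$ follows from (i).

(iii) Let $k+1<j\le T+1$. Each $a\in\mathcal A_j$ has a zero coordinate. If its other coordinate is $i$, then $-m_{j,a}(x^+)\le x_i^+$. Hence $\rho_j(x^+)\le\sum_{i\in F_k}\beta_{\nu(i)}x_i^+$, and so $\rho_j(x)\le S+O(b)$. Since $\tilde x_j\ge-6b$,
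$$\ell_j(\tilde x)\le-2(k+2)+S+O(b).$$
The constant $\ell_\infty$ obeys the same bound. By (ii), however, $\ell_{k+1}(\tilde x)\ge-2(k+1)+S-1-O(b)$, which is strictly larger.

(iv) Let $a\in\mathcal A_{k+1}$. By (iii) and the form of the vectors $u^j$, we have $|u_p-u_q|\le4\beta_a$. Thus $\tilde x_p-\tilde x_q\le5\beta_a<6\beta_a$, and only the first branch of $m_{k+1,a}$ is active at $\tilde x$. Consequently
$$u^{k+1}=e_{k+1}-\beta e_{k+2}\mathbb I(k\text{ even})+\sum_{a\in\mathcal A_{k+1}}\beta_a(3e_p-e_q).$$
The description of $F_k$ in the proof of (ii) now gives the claims. $\square$

*Proof of Lemma 3.3.* Lemma A.1 applies, also for $k=0$, because $\psi(0)\le\phi(0)<0$. By part (i), $\|s(x)\|\le\eta\|u\|+\|x^-\|\le3\eta$. Therefore
$$\chi^{\tt HS}(x)\le3\mu\eta.\tag{7}$$

**Step 1: descent forces certain coordinates into $\mathcal I^{\tt HS}(x)$.** Put $k'=\lfloor k/2\rfloor$ and
$$J=\{j\le k:\ \text{the parent of }\nu(j)\text{ exceeds }k'\}.$$
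If a node is at most $k'$ and its parent exceeds $k'$, then that parent is node $k'+1$ or one of its ancestors. There are at most $2D$ such nodes, so $|J|\le4D+1\le5D$.

Let $j\in J$. Each $a\in\mathcal A_j$ exceeds $k'$ and so has a zero coordinate. This gives $m_{j,a}(x^+)\le18\beta_a$, and hence $\rho_j(x)\ge-O(b)$. By (6),
$$-2k-\tfrac12-\tfrac\eta4\ \ge\ \psi(x)\ \ge\ -2k-x_j-\tfrac12-O(b).$$
Thus $x_j\ge\eta/8$. It follows that $x_j+\eta u_j>0$ and $x_j\ge\kappa|u_j|=\kappa|\nabla_j\psi(x)|$. So $j\in\mathcal I^{\tt HS}(x)$ and $s(x)_j=\eta u_j$.

**Step 2: earlier pieces have little weight.** We claim that $\sum_{i\in J}u^j_i\ge\beta$ for each $j\le k$. The only possible member of $J$ in a node above $k'$ is $k$ itself. Ancestors above $k'$ therefore contribute at least $-\beta$ in total.

If $j\in J$, its own node contributes at least $1-\beta$ and all its ancestors exceed $k'$, so the claim holds. If $j\notin J$, let $a$ be the highest ancestor of $\nu(j)$ with $a\le k'$. Both coordinates of $a$ lie in $J$ and together contribute $2\beta$. The lower nodes on this path have no coordinates in $J$, so the claim holds again.

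Let $\omega=\sum_{j\le k}w_j$. By Lemma A.1(iii)–(iv), Step 1, and (7),
$$\beta\omega\le\sum_{i\in J}u_i\le3\mu\sqrt{5D}.$$
Hence $\omega\le7\mu D/b\le b$. In particular, $w_{k+1}=1-\omega>0$ and $u=e_{k+1}+O(b)$.

**Step 3: the support of $y$.** Let $i\in F_k$ and $a=\nu(i)$. Then
$$-\beta_a\le u_i\le-(1-\omega)\beta_a+3\omega\beta_a\le-\beta_a/2.$$
If $y_i>0$, then $x_i>\eta|u_i|\ge\kappa|u_i|$, so $i\in\mathcal I^{\tt HS}(x)$. This gives $\chi^{\tt HS}(x)\ge\eta\beta/2$, which contradicts (7) because $\mu\le\beta^2/7$. Hence $y_i=0$ and $x_i\le\beta_a$. Summing over $F_k$ also gives $S\le2b^2$.

Now let $i\notin W_k\cup W_{k+1}$, so that $i>k+1$ and $x_i=0$. If $u_i^j>0$ for some $j\le k$, then $\nu(i)\in\mathcal A_j$. By (5), $i$ would lie in $F_k$ or $F_{k+1}$ according to its parity, which is excluded. Together with Lemma A.1(iii)–(iv), this shows that $u_i\le0$ and $y_i=0$. Thus $\mathrm{Supp}(y)\subseteq W_{k+1}$.

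**Step 4: the value at $y$.** Since piece $k+1$ is active and $|S|\le 2b^2$,
$$h(x)=\ell_{k+1}(\tilde x)+\tfrac12\|u\|^2=-2(k+1)-\tfrac12+O(b).$$
Lemma A.1(i) and Step 2 give $y\ge0$ and $s(x)=\eta e_{k+1}+O(b)$. By smoothness,
$$\psi(y)=h(y)\le h(x)-\eta+\tfrac{\eta^2}2+O(b)\le-2(k+1)-\tfrac12-\tfrac\eta4.\qquad\square$$

### A.2 Proof of Theorem 3.4

*Proof.* Multiplying $\psi$ by $L$ and dividing $\eta$ and $\kappa$ by $L$ leaves the runs unchanged. We may therefore take $L=1$ and use (4). The dimension is $2Q\le4T+12$. Assumption 3.2 holds because $\psi$ is convex, piecewise linear-quadratic, and bounded below.

Let $x^*=\frac{2(T+1)}b(e_{2Q-1}+e_{2Q})$. Then $\rho_j(x^*)=-4(T+1)$ for all $j\le T+1$, so $\phi(x^*)=\ell_\infty$. By (6), $x^*$ is a minimizer, with
$$\psi^*=-4(T+1),\qquad R^2=8(T+1)^2/b^2.$$

For small $c$, the hypothesis implies $\mu\le b^2/(7D)$. Induction using (2) and Lemma 3.3 gives $E_k\subseteq W_k$ for all $k\le T$ reached by the run.

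Let $x$ be supported on such a set $W_k$. Either $\psi(x)>0$, or (6) and Lemma A.1(ii) give $\psi(x)\ge-2(T+1)-1$. In both cases
$$\psi(x)-\psi^*\ge2T+1\ge b^2R^2/(16T).$$

If $\psi(x)\le\psi(0)$, then $w_\infty=0$ by Lemma A.1(iii). The two root coordinates of $u$ therefore sum to $2b$, and one of them is at least $b$. Lemma A.1(i) gives $s(x)\ge\eta u$ coordinatewise. Hence $\|s(x)\|/\eta\ge b\ge b^2R/(6T)$. Since $b=c_0\theta$, both claims follow. $\square$

### A.3 Proof of Lemma 3.7

*Proof.* Line 2 ensures that $P>0$ and $\langle z,d\rangle\le P$. Note that $\sigma\le1/4$ and $\theta\le1/80$.

First consider any $x=\mathrm{Lift}(K,B)$ with $B\le(1+2\sigma)\|v\|$. Its support is $K$. From (3) and $\|\varepsilon\|\le L\|l\|$,
$$\|l\|\le\frac{\eta B}{1-\theta},\qquad \|\varepsilon\|\le2\theta B\le3\theta\|v\|.\tag{8}$$
For $g\in K$,
$$\|[x-\eta\nabla f(x)]_g\|\ge l_g+\eta(\lambda_g-d_g-\varepsilon_g)>\eta\lambda_g,$$
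so $g\in E'$. For a group with $v_g>0$ we have $[x]_g=0$ and $\|[s(x)]_g\|\ge\eta(v_g-\varepsilon_g)$. Such a group can lie outside $E'$ only if $v_g\le\varepsilon_g$. With (8), this proves (a).

Write $s(x)=-\eta\nabla f(x)-\Pi(x-\eta\nabla f(x))$, where $\Pi$ projects each group onto the ball of radius $\eta\lambda_g$. Since $\Pi$ is nonexpansive and $s(\bar x)_E=0$, we get $\|s(x)_K\|\le(1+2\theta)\|l\|$. Also $\|s(x)_{\mathcal G\setminus K}\|\ge\eta(1-3\theta)\|v\|$. The ratio of these norms is at most
$$\frac{(1+2\sigma)(1+2\theta)}{(1-\theta)(1-3\theta)}\le(1+2\sigma)(1+7\theta)<1+4\sigma=\min\{\mu,2\},$$
which proves (b). Part (c) follows from (8) and
$$\psi(x)-\psi(\bar x)\le\sum_{g\in K}l_gd_g+\tfrac L2\|l\|^2.$$

It remains to prove (d) and to justify line 5.

**Case 1: the algorithm returns in line 4.** If $K\ne E$, let $t$ be the ratio $z_g/d_g$ of the first omitted group. The ordering and the maximality of $K$ give $tB^2\le\langle z,d\rangle\le P$ and $\|z_{E\setminus K}\|^2\le tP$. Thus $\|z_{E\setminus K}\|^2\le P^2/B^2$, which also holds if $K=E$.

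By the Cauchy–Schwarz inequality, the violating groups in $E'$ carry squared weight at least $(1-\sigma)^2P^2/\|v\|^2$. Part (d) follows from $(1-\sigma)^2-(1+2\sigma)^{-2}\ge4\sigma/9\ge\gamma$.

**Case 2: the algorithm reaches line 5.** The first lift gives $0<\|v_Z\|\le3\theta\|v\|$. Integrating group by group,
$$\int_0^\infty\Phi(t)\,dt=\langle z_Z,v_Z\rangle-\frac2A\langle z_E,d_E\rangle>\frac{\sigma P}2.$$
Also $\Phi(t)\le\|z_{H_t}\|^2\le\|v_Z\|^2/t^2$. If $\Phi\le M$ everywhere for some $M>0$, its integral is therefore at most $2\|v_Z\|\sqrt M$. So the required $t$ exists.

For this $t$, we have $B>\|d_{K_t}\|$ and $B^2/(At)^2\le\|z_{H_t}\|^2$. Hence $B\le A\|v_Z\|\le\|v\|$, and the first part of the proof applies to the second lift.

A group of $H_t$ outside $E'$ has $tz_g<v_g\le\varepsilon_g$. By (8) and $2\theta A\le1$, these groups have total squared weight at most $B^2/(At)^2$. Therefore
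$$\|z_{E'}\|^2-\|z_E\|^2\ge\|z_{H_t}\|^2-\|z_{E\setminus K_t}\|^2-\frac{B^2}{(At)^2}=\frac{\Phi(t)}2\ge\frac{\gamma P^2}{\|v\|^2}.\qquad\square$$

### A.4 Proof of Theorem 3.8

*Proof.* Let $\bar x,G,v,d,\tau,P$ refer to the call on $E_k$. We write $v^k$ when the round matters.

**The conditions in (2).** The support condition is part of Lemma 3.7(a). The switching condition follows from part (b), since $\mathcal I^{\tt HS}(x_k)\subseteq\mathrm{Supp}(x_k)$.

To check descent for $k\ge1$, put $y=y_{k-1}$, $s=s(x_{k-1})$, and $\Gamma=\psi(y)-\psi(\bar x)$. Let $s^0$ be the part of $s$ on the zero groups of $x_{k-1}$. Part (b) for the previous round gives $\|s\|\le3\|s^0\|$. The proximal formula gives
$$\langle\nabla f(x_{k-1}),s^0\rangle+r(s^0)=-\|s^0\|^2/\eta.$$
Consequently,
$$\langle\nabla f(y),s^0\rangle+r(s^0)\le-(1/\eta-3L)\|s^0\|^2\le-3L\|s^0\|^2.$$
The point $y+3s^0$ is supported on $E_k$, so the descent lemma yields $\Gamma\ge\frac92L\|s^0\|^2\ge\frac L2\|s\|^2$.

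Convexity and smoothness give $f(y)\ge f(\bar x)+\langle G,y-\bar x\rangle+\|\nabla f(y)-G\|^2/(2L)$. With the optimality of $\bar x$ on $E_k$, this implies $\|\nabla f(y)-G\|^2\le2L\Gamma$.

For $g\notin E_k$, both $[x_{k-1}]_g$ and $[y]_g$ vanish by Lemma 3.7(a), so $\|\nabla_gf(x_{k-1})\|\le\lambda_g$. Hence
$$\|v\|\le\|G-\nabla f(x_{k-1})\|\le\|G-\nabla f(y)\|+L\|s\|\le2\sqrt{2L\Gamma}.$$
Thus $\Gamma\ge\|v\|^2/(8L)\ge3\eta\|v\|^2$, and Lemma 3.7(c) gives $\psi(x_k)\le\psi(y_{k-1})$.

**Growth of the weights.** Define $N_k=\|(z_k)_{\mathcal G\setminus E_k}\|^2$ and $\Psi_k=\|z_k\|^2+\gamma N_k$. The update in line 2 gives
$$\|z_{k+1}\|^2-\|z_k\|^2=2\tau\langle z_{k+1},v-d\rangle-\|z_{k+1}-z_k\|^2,\qquad \|z_{k+1}-z_k\|\ge\tau\|v\|.$$
Only the weights of violating groups increase, and their squares increase by at most $2\tau P$ in total. By Lemma 3.7(d),
$$N_{k+1}-N_k\le2\tau P-\gamma P^2/\|v\|^2.$$

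If $\tau>1/\|v\|$, minimality gives $\langle z_{k+1},v-d\rangle=0$, and so
$$\Psi_{k+1}-\Psi_k\le-(\tau\|v\|-\gamma P/\|v\|)^2\le0.$$
If $\tau=1/\|v\|$, then
$$\Psi_{k+1}-\Psi_k\le4P/\|v\|-\gamma^2P^2/\|v\|^2\le4/\gamma^2.$$
Therefore $\|z_T\|\le2\sqrt T/\gamma$.

**The rate.** Assume that no minimizer has been found, so that $\Delta_0,\dots,\Delta_T>0$. Let $\xi_g=\|[x^*]_g\|$. Convexity and $\langle G,\bar x\rangle+r(\bar x)=0$ give $\psi^*\ge\psi(\bar x)+\langle G,x^*\rangle+r(x^*)$. Hence
$$\Delta_k\le\langle v-d,\xi\rangle.\tag{9}$$
Since $z_{k+1}\ge z_k+\tau(v-d)$ and $\tau\ge1/\|v\|$,
$$\sum_{k<T}\frac{\Delta_k}{\|v^k\|}\le\langle z_T,\xi\rangle\le\frac{2R\sqrt T}\gamma.$$
The point $\bar x+\sum_{g\in E_{k+1}}(v_g/L)n_g$ is supported on $E_{k+1}$, and the descent lemma gives
$$\Delta_k-\Delta_{k+1}\ge\|v_{E_{k+1}}\|^2/(2L).\tag{10}$$
By Lemma 3.7(a) and Jensen's inequality,
$$\frac1{\Delta_T}\ge\sum_{k<T}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac1{4L}\sum_{k<T}\frac{\|v^k\|^2}{\Delta_k^2}\ge\frac1{4L}\cdot\frac{T^3}{(2R\sqrt T/\gamma)^2}=\frac{\gamma^2T^2}{16LR^2}.$$
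Substituting $\gamma=\sigma^2/32$ completes the proof. $\square$

### A.5 Proof of Proposition 3.9

*Proof.* A reduced minimizer that does not solve (1) has $\chi^{\tt HS}=0<\chi^{\tt NHS}$, so (2) holds. The next proximal step keeps its support and activates every violating group. Thus (9) and (10) give $\Delta_k\le R\|v\|$ and $\Delta_k-\Delta_{k+1}\ge\|v\|^2/(2L)$. Therefore $1/\Delta_k$ increases by at least $1/(2LR^2)$ per round, which proves the first claim.

For the second claim, let $h$ be the $L$-smooth convex quadratic on $\mathbb R^{2T+1}$ from the proof of Nesterov (2004, Theorem 2.1.7). It has three properties:

- Its minimizer $x^*$ is positive.
- At points supported on the first $k$ coordinates, its gradient is supported on the first $k+1$.
- At points supported on the first $T$ coordinates, $h(x)-h(x^*)\ge3L\|x^*\|^2/(32(T+1)^2)$.

Take $f(x)=h(x)-\sum_ix_i$ and $r(x)=\|x\|_1$. Then $E_k\subseteq\{1,\dots,k\}$ by induction, and $\psi\ge h$ with equality at $x^*$. $\square$
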